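# A Short Analysis of the KMV Distinct-Value Estimator Under Multiset Operations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Beyer, Haas, Reinwald, Sismanis and Gemulla (SIGMOD 2007) gives the mean, the variance, and the exact error probabilities of an estimator for the number of distinct values (DVs) in an intersection of datasets. The estimator is computed from the $k$ smallest hash values. We give a short, self-contained proof under the original assumptions: hash values are independent and uniform, the union has at least $k$ DVs, $k\ge2$ for the mean, $k\ge3$ for the variance, and the intersection is nonempty for the error probabilities. The proof rests on one observation: the estimate divided by the true count is a ratio of two probability densities. No integral is evaluated, and no beta or hypergeometric moment formula is used. The error probabilities printed in 2007 contain an incorrect parameter, so we give a counterexample to that form and prove the corrected one. When the synopses carry counters, the same proof covers any combination of multiset unions, intersections and differences.

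**Categories and Subject Descriptors:** H.2 [Database Management]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, theory

**Keywords:** distinct-value estimation, KMV synopsis, size bias

## 1. INTRODUCTION

Query optimizers and data-integration tools often need to know how many distinct values (DVs) two large datasets share. A standard solution stores, for each dataset or *partition*, only its $k$ smallest hash values. From these *KMV synopses* one can recover $T$, the $k$th smallest hash value in the union. One can also recover $K$, the number of the $k$ smallest hash values that come from the intersection. Beyer et al. [4] proposed the estimator

$$
\hat D=\frac{K}{k}\cdot\frac{k-1}{T}. \tag{1}
$$

Their main result [4, Theorem 6] describes its mean, variance and relative error under ideal hashing. The single-partition estimator of [4] is a special case, and the estimators for general multiset expressions have the same form.

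The proof in [4] studies the two factors in (1) separately and then recombines them. We show that it is easier to keep them together. Suppose that the union has $n\ge k\ge2$ DVs and the intersection has $m\ge1$. Multiplying the joint density of $(K,T)$ by $\hat D/m$ gives the joint density for the same problem with $n$, $m$ and $k$ each lowered by one, up to a shift of $K$. Since a density has total mass 1, the estimator is unbiased. The same identity turns the second moment into first moments, which unbiasedness has already supplied. The error probabilities are read directly from the density.

One part of the original statement needs repair. Equations (11) and (12) of [4], which give the error probabilities, are false as printed, because a shape parameter of the beta distribution is wrong. We prove them with the correct parameter and under the same hypotheses. The mean and variance are exactly those of [4].

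Section 2 reviews earlier proofs and the sources of our technique. Section 3 fixes the model and shows that the synopses determine $\hat D$. Section 4 contains the proof, followed by the counterexample to the printed formulas. Section 5 treats special cases, and Section 6 concludes.

## 2. RELATED WORK

We describe the existing arguments in enough detail to compare them with ours.

### 2.1 Order-Statistic Proofs

Estimating a DV count from the $k$th smallest hash value goes back to Bar-Yossef et al. [2]. The analysis of (1) in [4] has five steps:

1. identify the laws of $T$ (beta) and $K$ (hypergeometric);
2. argue that $K$ and $T$ are independent;
3. compute $E[1/T]$ and $E[1/T^2]$ from beta integrals;
4. quote the mean and variance of the hypergeometric law;
5. combine these four moments into the mean and variance of a product.

### 2.2 Leave-One-Out Proofs

The simplest earlier treatment that we know is due to Daliri et al. [6, Corollary 6]. They carry out step 3 without a density, by conditioning on all hash values but one and using the independence of the threshold and the sample. This settles the mean and variance for a single partition. To reach the full theorem by that route, one still needs steps 1, 2, 4 and 5.

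The conditioning technique comes from priority sampling [9]. It is developed for set expressions by Cohen and Kaplan [5] and by Dasgupta et al. [7], and for general thresholds by Ting [11]. In our setting, the estimators of these papers count only values that hash strictly below the threshold. The estimator (1) also counts the value at the threshold, so a further averaging step is needed to transfer their moment formulas. The exact error probabilities then require a separate argument.

### 2.3 Size Bias

Reweighting a distribution by a nonnegative random variable is called size biasing, and it is well known to lower the order of a moment by one [1, Sec. 2.2]. Recognizing the reweighted law as another member of the same family is also classical. It is the usual way to find a hypergeometric mean, or to check that Haldane's inverse-sampling estimator [10] is unbiased.

The single-partition case of our identity (4) appears in [4] itself, inside the proof of Theorem 3 on absolute error. Our contribution is to apply the identity to the pair $(K,T)$, where it replaces steps 2–5 above.

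## 3. THE KMV SYNOPSIS

Let $A_1,\dots,A_r$ be finite multisets, called base partitions. As in [4], one hash function $h$ serves all partitions, and the hash values of distinct data values are independent and uniform on $(0,1)$. Ties have probability 0, and we ignore them.

The KMV synopsis $L_i$ of $A_i$ holds the $k_i$ smallest hash values of the DVs of $A_i$, or all of them if there are fewer. The *augmented* synopsis also holds the multiplicity in $A_i$ of each retained value. Set $k=\min_i k_i\ge1$.

Let $C$ be a compound partition, built from the $A_i$ by multiset union, intersection and difference. These operations send multiplicities $a$ and $b$ to $a+b$, $\min(a,b)$ and $\max(a-b,0)$, respectively. We use the following notation:

- $n$ is the number of DVs in the union of the $A_i$, and we assume that $n\ge k$;
- a DV is *marked* if it occurs in $C$, and $m$ is the number of marked DVs;
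- $S$ is the set of the $k$ DVs with the smallest hash values;
- $T$ is the largest hash value on $S$, and $K$ is the number of marked members of $S$.

The goal is to estimate $m$. For the intersection of two partitions, our $n,m,K,T$ are the quantities $D_\cup,D_\cap,K_\cap,U_{(k)}$ of [4].

The following fact is standard [4, 5]. We include its proof for completeness.

**LEMMA 1.** *The augmented synopses determine $K$ and $T$. If $C$ is built from unions and intersections alone, the counters are unnecessary.*

PROOF. If $v\in S$ occurs in $A_i$, then fewer than $k\le k_i$ DVs of $A_i$ hash below $v$, so $h(v)\in L_i$. Hence $h(S)$ consists of the $k$ smallest elements of $\bigcup_i L_i$, which gives $T$. Moreover, the multiplicity of $v\in S$ in $A_i$ is the stored counter if $h(v)\in L_i$, and is 0 otherwise. These multiplicities determine whether $v$ is marked. For unions and intersections, it suffices to know which of them are nonzero. □

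From here on, the partitions matter only through $(n,m,k)$. We have $n$ independent uniform numbers, of which a fixed set of $m$ are marked.

## 4. ANALYSIS OF THE ESTIMATOR

We first write down the joint density of $(K,T)$, and then derive the whole theorem from it. A binomial coefficient $\binom ab$ is 0 unless $0\le b\le a$.

### 4.1 The Joint Density

The next lemma is the textbook count for an order statistic [8, Sec. 2.1], with the marks recorded.

**LEMMA 2.** *Let $1\le k\le n$ and $0\le m\le n$. For every integer $j$ and Borel set $B\subseteq(0,1)$, we have $P\{K=j,\ T\in B\}=\int_B p_{n,m,k}(j,t)\,dt$, where*

$$
p_{n,m,k}(j,t)=\binom mj\binom{n-m}{k-j}\,k\,t^{k-1}(1-t)^{n-k}. \tag{2}
$$

PROOF. There are $\binom mj\binom{n-m}{k-j}$ candidates for $S$ with $j$ marked members, and $k$ ways to choose the member $v$ with the largest hash value. Given $h(v)=t$, such a choice is the true one exactly when the other $k-1$ members hash below $t$ and the $n-k$ nonmembers hash above $t$. This has probability $t^{k-1}(1-t)^{n-k}$. Integrate over $t\in B$ and add over the choices, which are mutually exclusive. □

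### 4.2 Mean, Variance and Error Bounds

To state the result, write

$$
H(j)=\binom mj\binom{n-m}{k-j}\Big/\binom nk .
$$

Let $I_x(a,b)$ denote the regularized incomplete beta function. By definition, this is the distribution function of the density on $(0,1)$ proportional to $t^{a-1}(1-t)^{b-1}$. In particular, it equals 1 for $x\ge1$. For $m>0$ and $0<\varepsilon<1$, set

$$
l_j=\frac{j(k-1)}{km(1+\varepsilon)},\qquad u_j=\frac{j(k-1)}{km(1-\varepsilon)},
$$

and

$$
\Delta_j=I_{u_j}(k,n-k+1)-I_{l_j}(k,n-k+1). \tag{3}
$$

**THEOREM 1.** *Let $1\le k\le n$ and $0\le m\le n$. Under the hashing model of Section 3, the estimator (1) has the following properties.*

*(a) If $k\ge2$, then $E[\hat D]=m$.*

*(b) If $k\ge3$, then*

$$
\operatorname{Var}[\hat D]=\frac{m\big((k-1)(n-k)+m\big)}{k(k-2)}.
$$

*(c) If $m>0$ and $0<\varepsilon<1$, then*

$$
P\Big\{\frac{|\hat D-m|}{m}\le\varepsilon\ \Big|\ K=j\Big\}=\Delta_j
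$$

*for every $j$ with $P\{K=j\}>0$, and*

$$
P\Big\{\frac{|\hat D-m|}{m}\le\varepsilon\Big\}=\sum_{j=0}^{\min(k,m)}\Delta_j\,H(j).
$$

PROOF. If $m=0$, then $\hat D=0$ and there is nothing to prove. So let $m\ge1$.

(a) Since $j\binom mj=m\binom{m-1}{j-1}$, formula (2) gives

$$
\frac jk\cdot\frac{k-1}{t}\cdot p_{n,m,k}(j,t)=m\,p_{n-1,m-1,k-1}(j-1,t). \tag{4}
$$

Sum over $j$ and integrate over $t$. The left side becomes $E[\hat D]$. The right side becomes $m$, because $p_{n-1,m-1,k-1}$ has total mass 1 by Lemma 2.

(b) Let $(K',T')$ be the pair $(K,T)$ for the parameters $(n-1,m-1,k-1)$. Apply (a) to this smaller problem, once as it stands and once with all $n-1$ values marked. Marking does not affect $T'$, so

$$
E\Big[\frac{K'}{T'}\Big]=\frac{(k-1)(m-1)}{k-2},\qquad E\Big[\frac1{T'}\Big]=\frac{n-1}{k-2}.
$$

Now multiply (4) by $j(k-1)/(kt)$ before summing and integrating:

$$
E[\hat D^2]=m\,\frac{k-1}{k}\,E\Big[\frac{K'+1}{T'}\Big]
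=m\,\frac{(k-1)^2m+(k-1)(n-k)}{k(k-2)}.
$$

Subtract $m^2$ and use $(k-1)^2-k(k-2)=1$.

(c) As a function of $t$, (2) is proportional to $t^{k-1}(1-t)^{n-k}$. Thus, given $K=j$, the distribution function of $T$ is $I_x(k,n-k+1)$. When $K=j$, the event $|\hat D-m|\le\varepsilon m$ is the event $l_j\le T\le u_j$, so its conditional probability is $\Delta_j$.

As a function of $j$, (2) is proportional to the number of $k$-subsets with $j$ marked members. There are $\binom nk$ subsets in all, so $P\{K=j\}=H(j)$. Averaging over $j$ finishes the proof. □

Any proof of (c) must identify the distribution of the estimator, and Lemma 2 does so. Beyond that lemma, parts (a) and (b) use only the identity $j\binom mj=m\binom{m-1}{j-1}$. They do not use the independence of $K$ and $T$, the variance of $K$, or $E[1/T^2]$.

### 4.3 The Formulas Printed in 2007

Since $(k-1)(n-k)=kn-k^2-n+k$, parts (a) and (b) agree with [4, Theorem 6]. In place of $\Delta_j$, however, equations (11) and (12) of [4] use

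$$
I_{u_j}\Big(k,\frac{km}{j}-k+1\Big)-I_{l_j}\Big(k,\frac{km}{j}-k+1\Big), \tag{5}
$$

with the value 0 when $j=0$. The limits $l_j$ and $u_j$ are the same as in (3), but $n$ has been replaced by $km/j$ in the shape parameter. Conditioning on $K=j$ moves the interval in which $T$ must fall. It does not change the law of $T$, so this replacement is incorrect.

For a counterexample, intersect $\{a,b,c\}$ with $\{a,d,e\}$, and take $k=2$ and $\varepsilon=1/2$. Then $n=5$ and $m=1$. Given $K=1$, we have $\hat D=1/(2T)$, which is within $1/2$ of $m$ exactly when $T\ge1/3$. By the proof of (c), the conditioning does not change the probability of this event. It is the probability that at most one of five hash values falls below $1/3$:

$$
\Big(\frac23\Big)^5+5\cdot\frac13\Big(\frac23\Big)^4=\frac{112}{243}.
$$

Formula (5) instead gives

$$
I_1(2,1)-I_{1/3}(2,1)=\frac89=\frac{216}{243}.
$$

The unconditional probabilities are these two numbers multiplied by $H(1)=2/5$, so they also disagree.

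The slip is confined to the last step of the argument in [4], which yields (3) when carried out with the correct parameter. These remarks concern the 2007 text, and we make no claim about the later version [3].

## 5. SPECIAL CASES

Theorem 1 holds for any fixed set of marked values. By Lemma 1, it therefore covers intersections, differences, and the general compound partitions of [4, Secs. 5.2–5.5]. We record two further consequences.

### 5.1 Unions and Single Partitions

When every value is marked, we have $m=n$, $K=k$ and $\hat D=(k-1)/T$. Theorem 1 then gives mean $n$ for $k\ge2$ and variance $n(n-k+1)/(k-2)$ for $k\ge3$. Part (c) reduces to [4, Theorem 2], which is unaffected by the correction. The expected absolute error [4, Theorem 3] also follows from (4), much as it does in [4].

**THEOREM 2.** *If $m=n\ge k\ge2$ and $\theta=(k-1)/n$, then*

$$
E\Big[\frac{|\hat D-n|}{n}\Big]=2\binom{n}{k-1}\theta^{k-1}(1-\theta)^{n-k+2}.
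$$

PROOF. The variable $\hat D/n-1$ has mean 0 and is positive exactly when $T<\theta$. Hence, by (4),

$$
E\big|\hat D/n-1\big|=2E\big[(\hat D/n-1)\mathbf 1_{\{T<\theta\}}\big]=2\big(P\{T'<\theta\}-P\{T<\theta\}\big).
$$

Realize $T'$ as the $(k-1)$st smallest of the first $n-1$ hash values, so that $T'\le T$. The difference of probabilities is then $P\{T'<\theta\le T\}$. This event occurs when exactly $k-1$ of the first $n-1$ hash values are below $\theta$ and the last one is not. Its probability is $\binom{n-1}{k-1}\theta^{k-1}(1-\theta)^{n-k+1}$, and $\binom{n-1}{k-1}=\binom n{k-1}(1-\theta)$. □

### 5.2 Jaccard Similarity

Let $k\ge2$ and $m\ge1$. Multiplying (4) by $t$, summing and integrating gives

$$
(k-1)\,E[K/k]=m\,E[T'].
$$

With all values marked, this reads $k-1=nE[T']$. Dividing the two equations gives $E[K/k]=m/n$, which also holds trivially when $m=0$. For an intersection of two partitions, this recovers the observation in [4] that $K/k$ is unbiased for their Jaccard similarity.

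## 6. SUMMARY AND CONCLUSIONS

Under independent uniform hashing, the analysis of the KMV estimator for multiset operations reduces to two formulas. The joint density (2) gives the exact error probabilities, which correct those printed in [4]. The identity (4) shows that weighting this density by the estimator removes one marked value from the problem. It gives the mean at once, and the variance after one more application.

## 7. REFERENCES

[1] R. Arratia, L. Goldstein, and F. Kochman. Size bias for one and all. *Probability Surveys*, 16:1–61, 2019. arXiv:1308.2729.

[2] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, and L. Trevisan. Counting distinct elements in a data stream. In *Proc. RANDOM*, pages 1–10, 2002.

[3] K. Beyer, R. Gemulla, P. J. Haas, B. Reinwald, and Y. Sismanis. Distinct-value synopses for multiset operations. *Commun. ACM*, 52(10), 2009.

[4] K. Beyer, P. J. Haas, B. Reinwald, Y. Sismanis, and R. Gemulla. On synopses for distinct-value estimation under multiset operations. In *Proc. ACM SIGMOD*, pages 199–210, 2007.

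[5] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. arXiv:0903.0625, 2009.

[6] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. In *Proc. SOSA*, 2024. arXiv:2308.05907.

[7] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. In *Proc. ICDT*, 2016. arXiv:1510.01455.

[8] H. A. David and H. N. Nagaraja. *Order Statistics*. Wiley, third edition, 2003.

[9] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[10] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33:222–225, 1945.

[11] D. Ting. Adaptive threshold sampling. arXiv:1708.04970, 2017.
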